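\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{a4wide}
\newenvironment{pf}{\noindent\textbf{Proof:}}{\hspace{\stretch{1}}$\square$\medskip}
\newtheorem{thm}{Theorem}
\newtheorem{pr}{Proposition}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}

\title{A Short Proof of the Poisson and Diffusion Approximation of Controlled Quantum Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A finite-dimensional quantum system probed by a chain of two-level systems, with feedback, follows a discrete quantum trajectory. In the Attal--Pautrat scaling, Pellegrini's approximation theorem identifies its limit as the solution of a controlled stochastic Schr\"odinger equation of diffusive or jump type. We give a short proof in which the discrete trajectory is built from the noise of the limit equation. In the diffusive case, a quadratic interpolation between exit times turns it into an It\^o process with almost the right coefficients. In the jump case, we pass to the limit path by path. No central limit theorem, martingale problem or semigroup is used. For continuous coefficients we prove that a state-valued solution exists, and that the trajectories converge to it in distribution if it is unique in law. An example shows that uniqueness cannot be omitted. If the coefficients are also Lipschitz in the state, uniqueness holds and the coupled trajectories converge in probability.
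\end{abstract}

\section*{Introduction}

The state $\rho_t$ of a continuously monitored quantum system is a random process, known as a \textit{quantum trajectory} \cite{Bel}. According to the detector, it obeys one of two \textit{stochastic Schr\"odinger equations}.
\begin{enumerate}
\item Homodyne detection leads to the diffusive equation
\begin{equation}\label{DIF}
\rho_t=\rho_0+\int_0^tL(s,\rho_s)\,ds+\int_0^t\Theta(s,\rho_s)\,dW_s,
\end{equation}
driven by a real Brownian motion $W$.
\item Photon counting leads to the jump equation
\begin{equation}\label{JUMP}
\rho_t=\rho_0+\int_0^tR(s,\rho_s)\,ds+\int_0^t\!\!\int_0^\infty Q(s,\rho_{s-})\mathbf{1}_{z<\lambda(s,\rho_{s-})}\,N(ds,dz),
\end{equation}
driven by a Poisson point process $N$ with intensity $ds\,dz$.
\end{enumerate}
The coefficients, written out in Section 1, depend on a control $u(t,\rho_t)$. The control is \textit{open loop} when $u$ depends on time alone, and is a \textit{feedback} otherwise.

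These equations can be derived from the repeated interactions of Attal and Pautrat \cite{AP}. The system meets a fresh probe during each time interval of length $h$, the probe is measured, and $h$ tends to zero. For models without control, see Gough and Sobolev \cite{GS} and Pellegrini \cite{Pd,Pj}. The convergence with control is the main result of Pellegrini \cite[Theorems 6 and 8]{P}.

Three methods have mainly been used for such limits. In \cite{Pd,P}, a martingale central limit theorem produces $W$, and the Kurtz--Protter theory \cite{KP} transfers the convergence from the noise to the solution; see also the recent extensions in \cite{JKV}. The jump case goes through a comparison with an auxiliary Euler scheme \cite{Pj}, which is only outlined in \cite{P}. A second method \cite{Pm} expands the Markov generators, takes the limit in a martingale problem, and relates that problem to the stochastic equation. A third, due to Kolokoltsov \cite{K1,K2}, compares semigroups on invariant spaces of smooth functions. It gives rates, but relies on smooth coefficients and on a separate proof that the limit preserves positivity.

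The aim of this article is to prove Pellegrini's theorem without these theories. The main observation is that a centered two-valued variable $\xi$ of variance $h$ satisfies an identity $h=\xi^2+c\,\xi$. Thus a whole step of the trajectory, \emph{including the advance of the clock}, is a quadratic polynomial in $\xi$. Replace $\xi$ in this polynomial by a Brownian motion, run until it hits one of the two values. By It\^o's formula, the resulting path solves (\ref{DIF}) up to a uniformly small error in the coefficients. For Lipschitz coefficients, Gronwall's lemma finishes the proof. In the jump case only finitely many Poisson points matter, and the Arzel\`a--Ascoli theorem replaces the Euler scheme and its estimates.

For coefficients that are merely continuous, extracting a subsequence from the same constructions gives a solution, and gives convergence if the solution is unique in law. Some such proviso is necessary: for a continuous feedback, both uniqueness and convergence can fail. We use only textbook stochastic calculus and weak compactness, as found in \cite{Ka}.

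Several ingredients are borrowed. Embedding by exit times is due to Skorokhod \cite{Sk}, and to Strassen \cite{St} for martingales. It has been used to approximate diffusions, for instance in \cite{AKU,FO}. The quadratic identity is the discrete form of the structure equations of \cite{Em}. The passage to the limit by Riemann sums is that of Skorokhod's existence theorem \cite{Sk}. The one-step expansions, the Poisson coupling, and the idea of deducing positivity from convergence are in \cite{Pj,P}. Related pathwise approximations of piecewise deterministic processes appear in \cite{LTT,Ri}. What we add is the interpolation in Proposition \ref{embed} and the direct passage to the limit in Proposition \ref{path}.

Section 1 sets up the discrete model and expands one step. Section 2 proves the two convergence theorems. Section 3 treats a laser-driven atom and gives the counterexample.

\section{Discrete Quantum Trajectories with Control}

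\subsection{Repeated Measurements and Feedback}

The system has Hilbert space $\mathbb{C}^d$; in \cite{P}, $d=2$. Let $\mathbb{H}$ be the Euclidean space of Hermitian $d\times d$ matrices, and let $\cS\subset\mathbb{H}$ be the compact convex set of states. Fix a horizon $T>0$, an initial state $\rho_0$ and a strategy $u(t,\rho)$. Put $h=1/n$.

Each probe is a copy of $\mathbb{C}^2$ with orthonormal basis $(\Omega,X)$, prepared in $\Omega$. Suppose that the state after $k$ measurements is $\rho^n_k=\rho$. The next interaction is a unitary operator $U=U_{k+1}(h,u(kh,\rho))$, and we write
$$U(\psi\otimes\Omega)=L_{00}\psi\otimes\Omega+L_{10}\psi\otimes X.$$
One then measures an observable $A$ of the probe, with two distinct eigenvalues and orthonormal eigenvectors $e_0,e_1$. Set
$$M_i=\langle e_i,\Omega\rangle L_{00}+\langle e_i,X\rangle L_{10},\qquad \cL_i=M_i\rho M_i^\star,\qquad p=\Tr\,\cL_0,\qquad q=\Tr\,\cL_1=1-p.$$
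The \textit{discrete quantum trajectory} is the Markov chain given by $\rho^n_0=\rho_0$ and
\begin{equation}\label{chain}
\rho^n_{k+1}=\begin{cases}\rho^{(0)}=\cL_0/p&\text{with probability $p$ (outcome $0$),}\\ \rho^{(1)}=\cL_1/q&\text{with probability $q$ (outcome $1$).}\end{cases}
\end{equation}
The quantities $p,q,\rho^{(0)},\rho^{(1)}$ are functions of $n$ and $(kh,\rho)$. A subscript $k$ means that they are evaluated at
$$x_k=(kh,\rho^n_k).$$

\subsection{Asymptotics of One Step}

Throughout, remainders $o(\cdot)$ are uniform in $k\leq nT$ and $\rho\in\cS$ unless stated otherwise, and $K$ denotes constants independent of $n$. The scaling of \cite{AP,P} is
\begin{equation}\label{scaling}
L_{00}=I-h\big(iH+\tfrac12C^\star C\big)+o(h),\qquad L_{10}=\sqrt h\,C+o(\sqrt h).
\end{equation}
Here $H=H(t,u(t,\rho))$ is Hermitian and $C=C(t,u(t,\rho))$. Both are bounded on $[0,T]\times\cS$ and are evaluated at $t=kh$. The order of the factors in $C^\star C$ is forced by unitarity. The coefficients of (\ref{DIF}) and (\ref{JUMP}) are the following functions of $(t,\rho)$:
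\begin{gather*}
\cJ=C\rho C^\star,\qquad L=-i[H,\rho]-\tfrac12\{C^\star C,\rho\}+\cJ,\\
\Theta=C\rho+\rho C^\star-\Tr[C\rho+\rho C^\star]\,\rho,\\
\lambda=\Tr\,\cJ,\qquad R=L-\cJ+\lambda\rho,\qquad Q=(\cJ/\lambda-\rho)\mathbf{1}_{\lambda>0}.
\end{gather*}

If $A$ is diagonal in $(\Omega,X)$, we take $e_0=\Omega$ and $e_1=X$. Otherwise we adjust the phases of $e_1$ and $X$ so that $e_1=\alpha\Omega+\beta X$ with $\alpha,\beta>0$. This multiplies $C$ by a constant phase, as in \cite{P}.

\begin{pr}\label{step}
Assume (\ref{scaling}) and let $n$ be large.
\begin{enumerate}
\item If $A$ is not diagonal, then $p$ and $q$ are bounded away from $0$, and
\begin{equation}\label{stepD}
\rho^n_{k+1}=\rho^n_k+\big(L(x_k)+o(1)\big)h+\big(\Theta(x_k)+o(1)\big)\xi_{k+1}.
\end{equation}
The variable $\xi_{k+1}$ equals $-\sqrt{hq_k/p_k}$ for outcome $0$ and $\sqrt{hp_k/q_k}$ for outcome $1$. The two remainders depend only on $n$ and $x_k$.
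\item If $A$ is diagonal, then
\begin{equation}\label{stepJ}
-n\log p=\lambda+o(1),\qquad \rho^{(0)}=\rho+hR+o(h),\qquad \rho^{(1)}-\rho^{(0)}=Q+o(1),
\end{equation}
where the last relation is uniform on $\{\lambda\geq\delta\}$ for each $\delta>0$.
\end{enumerate}
\end{pr}

\begin{pf}
Since $(e_0,e_1)$ is an orthonormal basis,
\begin{equation}\label{mean}
\cL_0+\cL_1=L_{00}\rho L_{00}^\star+L_{10}\rho L_{10}^\star=\rho+hL+o(h).
\end{equation}

In the first case, $\cL_1=\alpha^2\rho+\alpha\beta\sqrt h\,(C\rho+\rho C^\star)+o(\sqrt h)$. Taking the trace gives the expansion of $q$. Hence $\sqrt{pq}=\alpha\beta+o(1)$ and
$$pq\,(\rho^{(1)}-\rho^{(0)})=\cL_1-q(\cL_0+\cL_1)=\alpha\beta\sqrt h\,\Theta+o(\sqrt h).$$
For either outcome, $\rho^n_{k+1}=\cL_0+\cL_1+\sqrt{pq/h}\,(\rho^{(1)}-\rho^{(0)})\,\xi_{k+1}$, which gives (\ref{stepD}).

In the second case, $\cL_1=h\cJ+o(h)$. Therefore $q=h\lambda+o(h)$ and, by (\ref{mean}), $\cL_0=\rho+h(L-\cJ)+o(h)$. Substituting in (\ref{chain}) gives (\ref{stepJ}).
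\end{pf}

\section{Convergence to the Continuous Equations}

A \textit{solution} of (\ref{DIF}) or (\ref{JUMP}) is a c\`adl\`ag process on $[0,T]$ with values in $\cS$ that satisfies the equation. It must be adapted to a filtration for which $W$ is a Brownian motion, or $N$ a Poisson point process. \textit{Uniqueness in law} means that all solutions, on all probability spaces, have the same distribution. We write $\cD[0,T]$ for the space of c\`adl\`ag paths with the Skorokhod topology.

It is convenient to have everything defined everywhere. We extend each coefficient to $\mathbb{R}\times\mathbb{H}$ by composing it with the nearest-point projection onto $[0,T]\times\cS$. A continuous coefficient becomes bounded and uniformly continuous, and a Lipschitz bound in $\rho$ is preserved. For $k>nT$ we let the chain use the transition rule of index $[nT]$. Under the continuity assumptions below, Proposition \ref{step} then holds uniformly in all $k\geq0$.

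\subsection{The Diffusive Equation}

In this subsection, \emph{(\ref{scaling}) holds, $A$ is not diagonal, and $L$ and $\Theta$ are continuous on $[0,T]\times\cS$}. We treat time as a coordinate. With $b=(1,L)$ and $\sigma=(0,\Theta)$, equation (\ref{DIF}) for $Y_t=(t,\rho_t)$ reads
\begin{equation}\label{Y}
Y_t=x_0+\int_0^tb(Y_s)\,ds+\int_0^t\sigma(Y_s)\,dW_s.
\end{equation}

\begin{pr}\label{embed}
Let $W$ be a Brownian motion. For large $n$, one can construct from $W$ a copy of the chain, a continuous adapted process $Y^n$, and stopping times $\tau_k$, such that $Y^n_{\tau_k}=x_k$ and
\begin{gather}
Y^n_t=x_0+\int_0^t\big(b(Y^n_s)+o(1)\big)ds+\int_0^t\big(\sigma(Y^n_s)+o(1)\big)dW_s,\label{Yn}\\
\E\max_{k\leq nT}|\tau_k-kh|^2\leq Kh.\label{clock}
\end{gather}
The terms $o(1)$ are predictable and are bounded by deterministic numbers tending to $0$.
\end{pr}

\begin{pf}
Put $\tau_0=0$, and suppose that $\tau_k$ and $x_k$ have been constructed. By (\ref{stepD}), the next step must be
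$$x_{k+1}=x_k+b_kh+\sigma_k\xi_{k+1},\qquad b_k=b(x_k)+o(1),\qquad \sigma_k=\sigma(x_k)+o(1),$$
where $b_k$ and $\sigma_k$ are determined by $x_k$ and have time coordinates $1$ and $0$. Call the two values of $\xi_{k+1}$ $-\ell$ and $r$. Both $\ell$ and $r$ lie in $[\sqrt h/K,K\sqrt h]$, and
$$\ell r=h,\qquad \ell/(\ell+r)=q_k.$$
Let $B_t=W_t-W_{\tau_k}$, and let $\tau_{k+1}$ be the first time after $\tau_k$ at which $B$ leaves $(-\ell,r)$. Given the past at $\tau_k$, the exit is at $r$ with probability $\ell/(\ell+r)=q_k$, and takes mean time $\ell r=h$. So the choice $\xi_{k+1}=B_{\tau_{k+1}}$ produces the transition (\ref{chain}). Moreover $\E\tau_k=kh$. Since $W$ is continuous and moves by at least $\sqrt h/K$ at each step, $\tau_k\to\infty$.

The polynomial
$$g(w)=h+(w+\ell)(w-r)$$
vanishes at $0$ and equals $h$ at both exit points. Hence
$$Y^n_t=x_k+b_k\,g(B_t)+\sigma_kB_t,\qquad \tau_k\leq t\leq\tau_{k+1},$$
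runs from $x_k$ to $x_{k+1}$. As $g''=2$, It\^o's formula gives
$$dY^n_t=b_k\,dt+\big(\sigma_k+b_k\,g'(B_t)\big)dW_t.$$
Both $|g'(B_t)|$ and $|Y^n_t-x_k|$ are at most $K\sqrt h$, so (\ref{Yn}) follows from the uniform continuity of $b$ and $\sigma$.

Finally, the time coordinate shows that $kh-\tau_k$ is the It\^o integral over $[0,\tau_k]$ of a process bounded by $K\sqrt h$. Doob's inequality and $\E\tau_{[nT]}\leq T$ give (\ref{clock}).
\end{pf}

\begin{thm}\label{thD}
Assume (\ref{scaling}), with $A$ not diagonal and $L,\Theta$ continuous on $[0,T]\times\cS$.
\begin{enumerate}
\item[(a)] Suppose that $L$ and $\Theta$ are Lipschitz in $\rho$, uniformly in $t$. Then, for any Brownian motion $W$, equation (\ref{DIF}) has a unique solution, and the chains of Proposition \ref{embed} satisfy $\sup_{t\leq T}|\rho^n_{[nt]}-\rho_t|\to0$ in probability.
\item[(b)] Without the Lipschitz condition, every subsequence of $(\rho^n_{[nt]})$ has a further subsequence that converges in distribution in $\cD[0,T]$ to a solution of (\ref{DIF}). In particular a solution exists, and if it is unique in law the whole sequence converges to it.
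\end{enumerate}
\end{thm}

\begin{pf}
Suppose that, along some sequence, $Y^n$ converges in distribution in $C[0,T+1]$. Its modulus of continuity is then small in probability, uniformly in $n$, so (\ref{clock}) gives
$$\sup_{t\leq T}|x_{[nt]}-Y^n_t|=\sup_{t\leq T}|Y^n_{\tau_{[nt]}}-Y^n_t|\longrightarrow0\quad\text{in probability.}$$
Thus $(x_{[nt]})$ has the same limit on $[0,T]$, and the matrix coordinate of that limit lies in the closed set $\cS$. It therefore suffices to prove that $Y^n$ converges on $[0,T+1]$, in the sense required, to a solution of (\ref{Y}).

(a) The extended coefficients are bounded and Lipschitz in $\rho$. By It\^o's theorem, (\ref{DIF}) with these coefficients has a unique $\mathbb{H}$-valued solution $(\rho_t)$. Put $Y_t=(t,\rho_t)$. By (\ref{Yn}), the time coordinate $S^n_s$ of $Y^n_s$ tends to $s$ in $L^2$. If $\omega$ is a bounded modulus of continuity in time for $b$ and $\sigma$, then
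$$|b(Y^n_s)-b(Y_s)|+|\sigma(Y^n_s)-\sigma(Y_s)|\leq K|Y^n_s-Y_s|+2\omega(|S^n_s-s|),$$
and the last term tends to $0$ in $L^2(ds\otimes dP)$ by bounded convergence. Subtract (\ref{Y}) from (\ref{Yn}) and put $D_n(t)=\E\sup_{s\leq t}|Y^n_s-Y_s|^2$. Doob's inequality and It\^o's isometry give
$$D_n(t)\leq o(1)+K\int_0^tD_n(s)\,ds,\qquad t\leq T+1.$$
By Gronwall's lemma, $D_n(T+1)\to0$.

(b) The integrands in (\ref{Yn}) are uniformly bounded, so Burkholder's inequality gives
\begin{equation}\label{four}
\E|Y^n_t-Y^n_s|^4\leq K|t-s|^2,\qquad s,t\leq T+1.
\end{equation}
This is Kolmogorov's tightness criterion. From any subsequence we may thus extract one along which $(Y^n,W)$ converges in distribution to a continuous pair $(Y,\overline W)$. The increments of $W$ after time $s$ are independent of the path of $(Y^n,W)$ up to time $s$. Independence survives weak limits, so $\overline W$ is a Brownian motion for the filtration of $(Y,\overline W)$.

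Fix $t\leq T+1$, put $t_j=jt/m$, and consider the continuous functional
$$F_m(y,w)=y_t-x_0-\int_0^tb(y_s)\,ds-\sum_{j=0}^{m-1}\sigma(y_{t_j})(w_{t_{j+1}}-w_{t_j}).$$
By (\ref{Yn}) and It\^o's isometry, $\|F_m(Y^n,W)\|_{L^2}\leq\delta_m+o(1)$, where
$$\delta_m^2=t\,\sup_n\ \sup_{s,s'\leq t,\ |s-s'|\leq t/m}\E|\sigma(Y^n_s)-\sigma(Y^n_{s'})|^2.$$
Fatou's lemma for weak convergence gives $\|F_m(Y,\overline W)\|_{L^2}\leq\delta_m$. Now let $m\to\infty$. Since $\sigma$ is bounded and uniformly continuous, (\ref{four}) shows that $\delta_m\to0$, and the Riemann sums converge in $L^2$ to $\int_0^t\sigma(Y_s)\,d\overline W_s$. Hence $(Y,\overline W)$ satisfies (\ref{Y}).
\end{pf}

\subsection{The Jump Equation}

In this subsection, \emph{(\ref{scaling}) holds, $A$ is diagonal, and $L$ and $\cJ$ are continuous on $[0,T]\times\cS$}. Then $R$ and $\lambda$ are continuous, and $Q$ is continuous where $\lambda>0$.

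We use the coupling of \cite{Pj,P}. The step from $k$ to $k+1$ has outcome $1$ exactly when $N$ has a point in the rectangle
$$G_k=(kh,(k+1)h]\times(0,-n\log p_k).$$
Given the past, $G_k$ contains no point with probability $p_k$, so this produces the chain (\ref{chain}).

Fix $\Lambda>\max\lambda$. For large $n$, all the rectangles lie below height $\Lambda$. List the points of $N$ below that height as $(T_j,Z_j)_{j\geq1}$, in order of time. The $Z_j$ are uniform on $(0,\Lambda)$, independent of each other and of the times. Almost surely,
\begin{equation}\label{points}
0<T_1<T_2<\cdots,\qquad T_j\to\infty,\qquad T_j\neq T\ \text{ for all } j.
\end{equation}

We split the chain into a drift and jumps. Put $\Delta^n_j=\rho^{(1)}_k-\rho^{(0)}_k$ if $(T_j,Z_j)$ is the first point of a rectangle $G_k$, and $\Delta^n_j=0$ otherwise. Then, exactly,
\begin{equation}\label{split}
\rho^n_k=V^n_{kh}+\sum_{T_j\leq kh}\Delta^n_j,\qquad\text{where}\quad V^n_t=\rho_0+\int_0^tn\big(\rho^{(0)}_{[ns]}-\rho^n_{[ns]}\big)ds.
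\end{equation}
By (\ref{stepJ}), the integrand is $R(x_{[ns]})+o(1)$, so the $V^n$ have a common Lipschitz constant. Each $\Delta^n_j$ is a difference of two states. By the Arzel\`a--Ascoli theorem, \emph{$(V^n,\Delta^n)$ stays in a fixed compact subset of $C([0,T],\mathbb{H})\times\mathbb{H}^{\mathbb{N}}$}, for the product topology. The next proposition, which is deterministic, describes the limit points.

\begin{pr}\label{path}
Let the $n$-th chain be built from time-ordered points $(T^n_j,Z^n_j)$. Suppose that, along a subsequence, $V^n\to V$ uniformly and $(T^n_j,Z^n_j,\Delta^n_j)\to(T_j,Z_j,\Delta_j)$ for each $j$, where (\ref{points}) holds. Put
$$\rho_t=V_t+\sum_{T_j\leq t}\Delta_j.$$
Then $(\rho^n_{[nt]})\to(\rho_t)$ in $\cD[0,T]$, and $V_t=\rho_0+\int_0^tR(s,\rho_s)\,ds$. Moreover, for $T_j<T$,
\begin{equation}\label{jumps}
\Delta_j=Q(T_j,\rho_{T_j-})\mathbf{1}_{Z_j<\lambda(T_j,\rho_{T_j-})}\qquad\text{provided that }Z_j\neq\lambda(T_j,\rho_{T_j-}).
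\end{equation}
\end{pr}

\begin{pf}
Define $k_j$ by $T^n_j\in(k_jh,(k_j+1)h]$. For large $n$, only the finitely many $j$ with $T_j<T$ contribute to (\ref{split}) up to time $T$, and their indices $k_j$ are distinct. The piecewise linear time change of $[0,T]$ that sends each such $T_j$ to $(k_j+1)h$ tends to the identity. After this time change, (\ref{split}) converges uniformly to $(\rho_t)$. This is convergence in $\cD[0,T]$. In particular $x_{[ns]}\to(s,\rho_s)$ for $s\notin\{T_j\}$, and dominated convergence identifies $V$.

By (\ref{split}) again, $x_{k_j}\to y:=(T_j,\rho_{T_j-})$, so the height of $G_{k_j}$ tends to $\lambda(y)$. If $Z_j>\lambda(y)$, the $j$-th point is eventually outside this rectangle, and $\Delta_j=0$. If $Z_j<\lambda(y)$, it is eventually the only point inside. In that case $\lambda(y)>0$, so (\ref{stepJ}) gives $\Delta_j=Q(y)$.
\end{pf}

\begin{thm}\label{thJ}
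Assume (\ref{scaling}), with $A$ diagonal and $L,\cJ$ continuous on $[0,T]\times\cS$.
\begin{enumerate}
\item[(a)] Suppose that $L$ and $\cJ$ are Lipschitz in $\rho$, uniformly in $t$. Then, for any Poisson point process $N$ of intensity $ds\,dz$, equation (\ref{JUMP}) has a unique solution, and the processes $(\rho^n_{[nt]})$ built from $N$ converge to it almost surely in $\cD[0,T]$.
\item[(b)] Without the Lipschitz condition, every subsequence of $(\rho^n_{[nt]})$ has a further subsequence that converges in distribution in $\cD[0,T]$ to a solution of (\ref{JUMP}). In particular a solution exists, and if it is unique in law the whole sequence converges to it.
\end{enumerate}
\end{thm}

\begin{pf}
(a) Between the times $T_j$, equation (\ref{JUMP}) with extended coefficients is the Lipschitz differential equation $\dot\rho=R(t,\rho)$, and at each $T_j$ it prescribes the jump. So it has exactly one $\mathbb{H}$-valued solution $(\mu_t)$, and this solution is adapted. As $Z_j$ is independent of $(T_j,\mu_{T_j-})$, almost surely $Z_j\neq\lambda(T_j,\mu_{T_j-})$ for all $j$.

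Fix a realization with this property and with (\ref{points}). Take any limit point of $(V^n,\Delta^n)$, and let $(\rho_t)$ be the path given by Proposition \ref{path}. Put $T_0=0$. If $\rho$ and $\mu$ agree at $T_{j-1}$, they agree on $[T_{j-1},T_j)\cap[0,T]$ by uniqueness for the differential equation. If $T_j<T$, they then agree at $T_j$ by (\ref{jumps}). Thus $\rho=\mu$ for every limit point. By compactness the whole sequence converges to $\mu$, which therefore takes values in $\cS$.

(b) The points have a fixed law and $(V^n,\Delta^n)$ stays in a compact set, so their joint laws are tight. From any subsequence, extract a weakly convergent one. By Skorokhod's representation theorem, we may realize it by copies that converge almost surely. These satisfy the hypotheses of Proposition \ref{path}. Let $(\rho_t)$ be the limit path, which lies in $\cS$. Let $\overline N$ consist of the limit points, completed by an independent Poisson process above height $\Lambda$.

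Fix times $s_1,\ldots,s_m\leq s\leq T$. For each $n$, the points after time $s$ are independent of the family formed by the earlier points and the $\rho^n_{[ns_i]}$. Almost surely no $T_j$ equals $s$ or an $s_i$, so these objects converge and the independence passes to the limit. Hence $\overline N$ is a Poisson point process for the filtration of $(\rho,\overline N)$.

By the compensation formula, the expected number of its points in a predictable set equals the expected area of that set. The graph of $t\mapsto\lambda(t,\rho_{t-})$ is predictable and has area zero, so almost surely it contains no point. Thus (\ref{jumps}) applies to every $T_j<T$, and $(\rho,\overline N)$ satisfies (\ref{JUMP}).
\end{pf}

\noindent\textbf{Remark (all horizons).} For large $n$, the first $[nT]$ steps built from the noise do not change when the horizon is increased. Also, the convergence in both parts (b) is joint with the noise. If the assumptions hold for every $T$, a diagonal extraction therefore gives consistent limits, which form a solution on $[0,\infty)$. Uniqueness in law on $[0,\infty)$ then suffices for convergence in every $\cD[0,T]$.
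\medskip

\noindent\textbf{Remark (the hypotheses of \cite{P}).} Our continuity assumptions hold whenever $H$, $C$ and $u$ are continuous. In the diffusive case they follow from condition (C2) of \cite{P}, applied to constant paths and to the time changes $s\mapsto s\wedge t$. In the jump case, \cite{P} takes $u$ continuous and leaves the regularity of $H$ and $C$ implicit. Some regularity is needed, since the chains see only rational times.

The limit in \cite{P} is defined as the unique solution of a truncated equation, whose coefficients agree with ours on $\cS$. Every solution in our sense solves that equation. Uniqueness for it thus implies ours, directly if it is meant in law, and by the Yamada--Watanabe theorem \cite{Ku} if it is meant pathwise. Parts (b) then give the conclusions of \cite[Theorems 6 and 8]{P}: that solution takes values in $\cS$ and is the limit of the discrete trajectories. Uniqueness itself holds when the Lipschitz condition is imposed after inserting the feedback, by parts (a). A Lipschitz condition at fixed values of the control, as in \cite[Theorem 3]{P}, does not suffice; see Section \ref{counter}.

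\section{Examples}

\subsection{A Laser-Driven Atom}

Theorem \ref{thJ} uses the model only through (\ref{mean}) and $\cL_1=h\cJ+o(h)$. It therefore also covers the resonance fluorescence model of \cite[Section 3.1]{P}.

There the probe consists of a laser and a counter. Number its basis $\Omega\otimes\Omega$, $X\otimes\Omega$, $\Omega\otimes X$, $X\otimes X$ from $0$ to $3$. The probe is prepared in the unit vector proportional to $(\Omega+\sqrt h\,f(kh)X)\otimes\Omega$, with $f$ continuous, and only the counter is measured. With constant matrices $H=H^\star$, $C_1$, $C_2$ and $C_3=0$, the blocks of $U$ satisfy
\begin{gather*}
L_{00}=I-h\big(iH+\tfrac12C_1^\star C_1+\tfrac12C_2^\star C_2\big)+o(h),\qquad L_{01}=-\sqrt h\,C_1^\star+o(\sqrt h),\\
L_{j0}=\sqrt h\,C_j+o(\sqrt h),\qquad L_{j1}=\delta_{j1}I+o(1),\qquad j=1,2,3.
\end{gather*}
Put $M_j=(L_{j0}+\sqrt h\,fL_{j1})/\sqrt{1+h|f|^2}$. Then $\cL_0=M_0\rho M_0^\star+M_1\rho M_1^\star$ and $\cL_1=M_2\rho M_2^\star+M_3\rho M_3^\star$. Multiplying out gives the two required expansions, with $\cJ=C_2\rho C_2^\star$ and
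$$L=[-iH+\overline fC_1-fC_1^\star,\rho]+\sum_{j=1}^2\big(C_j\rho C_j^\star-\tfrac12\{C_j^\star C_j,\rho\}\big).$$
These coefficients are continuous in $t$ and linear in $\rho$, so the conclusion of Theorem \ref{thJ}(a) holds.

\subsection{A Continuous Feedback without Uniqueness}\label{counter}

Let $d=2$ and $T=1$, and let $\sigma_x,\sigma_y,\sigma_z$ be the Pauli matrices. Take
$$C=0,\qquad H(t,a)=\tfrac12\min(|a|,1)\,\sigma_y,\qquad u(t,\rho)=|\Tr[\rho\sigma_x]|^{1/2}.$$
All these functions are continuous. For fixed $a$, the map $\rho\mapsto-i[H(t,a),\rho]$ is Lipschitz, with a constant independent of $(t,a)$. Let
$$U=\exp\big(-ihH-\tfrac i2\eta_n\sigma_y\big)\otimes I,$$
where $\eta_n=0$ for even $n$ and $\eta_n=h^2$ for odd $n$. Then (\ref{scaling}) holds.

Put $\varrho(\theta)=\frac12(I+\sin\theta\,\sigma_x+\cos\theta\,\sigma_z)$ and start from $\rho_0=\varrho(0)$. For either kind of observable the chain is deterministic: $\rho^n_k=\varrho(\theta_k)$, where
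$$\theta_0=0,\qquad\theta_{k+1}=\theta_k+h|\sin\theta_k|^{1/2}+\eta_n.$$
For even $n$, every $\theta_k$ is $0$. For odd $n$ and $k\leq n$, we have $0\leq\theta_k\leq2$, and hence $\sin\theta_k\geq\theta_k/4$. It follows by induction that $\theta_k\geq(kh)^2/16$, because
$$\theta_{k+1}\geq h^2\big(k^2/16+k/8+1\big)\geq h^2(k+1)^2/16.$$
Thus $\theta_n\in[1/16,2]$ for odd $n$, and the trajectories do not converge. By parts (b), the even and the odd subsequences yield two different solutions of the limit equation. The uniqueness assumption in Theorems \ref{thD}(b) and \ref{thJ}(b) therefore cannot be removed.

\end{document}
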